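# On the Hitting Times of Bayesian Additive Regression Trees: Exponentially High Barriers with Exponentially Many Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Additive Regression Trees (BART) is fitted by a Markov chain that edits one tree at a time. Tan, Ronen, Saarinen and Yu analyzed a marginalized version of this chain for additive regression functions with $m'$ components and independent discrete features. With at most $m'$ trees and $n$ samples, they gave a lower bound of order $n^{1/2}$ on the expected time to reach the high posterior density region. We improve both the exponent and the number of trees, and we remove independence. For a fixed number of categories per feature and large $m'$, the expected hitting time is at least of order $n^{2^{cm'}}$ for every number of trees between $2$ and $2^{cm'}$, with all four standard moves allowed. When every feature is relevant, both exponentials are optimal up to the constant $c$. For the sampler that only grows and prunes, we obtain better constants and determine, for binary features and up to a polynomial factor, how many trees make the hitting time bounded for generic additive functions. We also exhibit additive functions for which no number of trees does so.

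## 1 Introduction

### 1.1 BART and its sampler

BART (Chipman et al., 2010) places a prior on sums of $m$ regression trees. Its posterior contracts at nearly optimal rates over many function classes, including additive ones (Ročková and van der Pas, 2020). A user sees this posterior only through a Markov chain, which modifies one tree at a time with the grow, prune, change and swap moves of Chipman et al. (1998).

### 1.2 Poor mixing and the number of trees

This chain is known to mix poorly at times (Hill et al., 2020). Using many trees is widely thought to help, and the default is $m=200$. The role of $m$ remains under study: McCartan and Huang (2026) consider the limit of infinitely many trees, and Bhandari et al. (2026) sample $m$ along with the trees. We ask how slow the chain can be on additive data, and how many trees it takes to make it fast.

### 1.3 Prior theoretical work

Ronen et al. (2022) and Kim and Ročková (2025) proved mixing time bounds for a single tree. The closest work to ours is Tan et al. (2024), whose framework we adopt. To our knowledge, theirs are the strongest hitting time lower bounds for ensembles.

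Their main result, Theorem 5.1, concerns additive functions of $m'$ independent features. It gives the lower bound $n^{1/2}$ for $m\le m'$. If $m<m'$ and only grow and prune moves are used, it gives $n^{q_{\min}/2-1}$, where $q_{\min}$ is the least number of constant pieces of a component. Their Theorem 7.1 asserts bounded mixing time once $m$ is at least twice the number of possible trees. These results leave open the size of the exponent and every $m$ between the two ranges.

### 1.4 Main contributions

- *Every unbiased ensemble that splits at knots is reachable.* With at least two trees, the chain goes from its default initialization to any such ensemble with probability bounded away from zero (Proposition 6.1). The features need not be independent.
- *Lower bounds with all four moves.* The exponent of $n$ is exponentially large in $m'$, even when the number of trees is exponentially large in $m'$ (Theorem 5.1).
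- *Lower bounds with grow and prune moves.* We replace the exponent $q_{\min}/2-1$ by $(q_{\min}^t-1)/2$, where $t$ is about $m'/4$ whenever $\log m=o(m')$ (Theorem 5.2).
- *Upper bounds and the necessary number of trees.* On a covariate space with $B^d$ points, the exponent is at most $B^d/2$, and $B^d$ trees give bounded hitting time for generic additive functions (Theorem 7.1). For the grow and prune sampler, this number of trees is nearly optimal for binary features, and genericity cannot be dropped (Theorem 7.2). The last fact shows that Theorem 7.1 of Tan et al. needs an additional hypothesis.

## 2 Models for the data and for BART

### 2.1 Generative model

Let $\mathcal X=\{1,\dots,B\}^d$. We observe $n$ independent copies of $(x,y)$, where $x\sim\nu$ and $y=f^*(x)+\epsilon$. The noise is centered, sub-Gaussian and independent of $x$. The measure $\nu$ has full support and is otherwise arbitrary. Throughout,
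$$f^*(x)=f_1(x_1)+\dots+f_{m'}(x_{m'}),$$
with each $f_i$ non-constant. Features $1,\dots,m'$ are *relevant*, and we set $f_i=0$ for the others.

A splitting rule $(i,\xi)$ is a *knot* if its *jump* $f_i(\xi+1)-f_i(\xi)$ is nonzero. The knots divide the range of feature $i$ into $q_i$ intervals, its *levels*, which we number consecutively. Put
$$q_{\min}=\min_{i\le m'}q_i,\quad q_{\max}=\max_{i\le m'}q_i,\quad N=\prod_iq_i,\quad K=\sum_i(q_i-1).$$
For a set $A$ of features, an *$A$-cell* is a box obtained by fixing the level of each feature in $A$.

### 2.2 Bayesian model

A tree structure $\mathfrak T$ recursively divides $\mathcal X$ into nonempty boxes, using rules $(i,\xi)$ that separate $x_i\le\xi$ from $x_i>\xi$. We write $|\mathfrak T|$ for its number of leaves. A *tree structure ensemble* (TSE) is a tuple $\mathfrak E=(\mathfrak T_1,\dots,\mathfrak T_m)$.

The prior on TSEs is fixed and has full support. Leaf values have independent centered Gaussian priors, and the likelihood is Gaussian with fixed variance $\sigma^2$. We write $p_n(\mathfrak E)$ for the marginal posterior probability of $\mathfrak E$.

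## 3 The analyzed sampler

We study Algorithm 1 of Tan et al. (2024). It starts from $m$ trivial trees. Each step selects a tree uniformly and proposes one of the following moves, with probabilities $\pi_g,\pi_p,\pi_c,\pi_s$:

- *grow:* split a leaf;
- *prune:* merge two sibling leaves;
- *change:* replace the rule at an internal node;
- *swap:* exchange the rules of an internal node and an internal child, or of the node and both children if the children have the same rule.

Moves that create empty leaves are not allowed. The proposal is accepted by the Metropolis–Hastings rule for $p_n$. We always assume $\pi_g,\pi_p>0$. With probability tending to one, every point of $\mathcal X$ is observed. We work on this event, on which the proposal kernel does not depend on the data.

Let $\tau_{\mathcal A}$ be the hitting time of a set $\mathcal A$, and let $E$ be expectation over the sampler given the data. The symbols $O_{\mathbb P}$ and $\Omega_{\mathbb P}$ refer to the randomness of the data as $n\to\infty$, with everything else fixed.

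## 4 Bias, complexity and optimal TSEs

Let $\mathcal F(\mathfrak T)$ be the span of the leaf indicators of $\mathfrak T$. Put $\mathcal F(\mathfrak E)=\sum_k\mathcal F(\mathfrak T_k)$ and $\operatorname{df}(\mathfrak E)=\dim\mathcal F(\mathfrak E)$. Let $\Pi_{\mathfrak E}$ be the projection onto $\mathcal F(\mathfrak E)$ in $L^2(\nu)$, and let $\operatorname{Bias}^2(\mathfrak E)=\|f^*-\Pi_{\mathfrak E}f^*\|^2$.

A TSE is *unbiased* if $f^*\in\mathcal F(\mathfrak E)$. Let $\dim_m(f^*)$ be the least df of an unbiased TSE, and define
$$\operatorname{OPT}(\kappa)=\{\mathfrak E\text{ unbiased}:\operatorname{df}(\mathfrak E)\le\dim_m(f^*)+\kappa\}.$$
The posterior concentrates on $\operatorname{OPT}(0)$ because of the following result, which is the only statistical input we need.

**Proposition 4.1** (Tan et al., 2024, Propositions 4.1 and 4.2). *For any two TSEs,*
$$\log\frac{p_n(\mathfrak E')}{p_n(\mathfrak E)}=\frac n{2\sigma^2}\big(\operatorname{Bias}^2(\mathfrak E)-\operatorname{Bias}^2(\mathfrak E')\big)+O_{\mathbb P}(n^{1/2}).$$
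*If $\Pi_{\mathfrak E}f^*=\Pi_{\mathfrak E'}f^*$, the left side equals $\frac12\big(\operatorname{df}(\mathfrak E)-\operatorname{df}(\mathfrak E')\big)\log n+O_{\mathbb P}(1)$.*

An *edge* across $(i,\xi)$ is a pair of points whose $i$-th coordinates are $\xi$ and $\xi+1$ and whose other coordinates agree. A tree *cuts* an edge if the two points lie in different leaves. In an unbiased TSE, every edge across a knot is cut by some tree. This is the coverage condition of Tan et al.

Let $V^*$ be the span of the constants and the $K$ *knot stumps* $\mathbf 1\{x_i>\xi\}$. The next lemma slightly refines their formula for the dimension of an additive function.

**Lemma 4.2** (Optimal spans). *If $m\ge m'$, then $\operatorname{OPT}(0)$ consists of the TSEs with span $V^*$.*

*Proof.* Build an unbiased TSE by grow moves. A move that cuts a previously uncut edge raises df. In particular the first use of any rule does, so $\operatorname{df}\ge K+1$. One tree per component attains this value.

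If equality holds, then in every order of construction only the first uses of knots raise df, so all rules are knots. Suppose some node splits on a different feature from its root. Take a highest such node, and first build the path to it and split it. Some edges across its rule remain uncut, and cutting them later raises df, a contradiction. So each tree uses one feature, and the span is $V^*$. ∎

## 5 Hitting time lower bounds for additive models

### 5.1 Lower bound with all four moves

**Theorem 5.1** (Lower bound for additive models). *Let*
$$t=\Big\lfloor\frac{m'}{600}\Big\rfloor,\qquad \Gamma=\Big\lfloor\frac{q_{\min}^{\,t-1}}{3q_{\max}^2}\Big\rfloor,$$
*and suppose $\Gamma\ge1$. For every $2\le m\le2^t$, every $\pi_c,\pi_s\ge0$ and every $\nu$ with full support,*
$$E\{\tau_{\operatorname{OPT}(\sqrt N)}\}=\Omega_{\mathbb P}\big(n^{\Gamma/2}\big).$$

Since $2\le q_{\min}\le q_{\max}\le B$, there are absolute constants $c,C>0$ such that $\Gamma/2\ge q_{\min}^{cm'}$ whenever $m'\ge C\log B$. The exponent, the admissible number of trees and the suboptimality gap are then all exponential in $m'$. In Tan et al. they are $1/2$, $m'$ and $(q_{\max}-2)(q_{\min}-2)$.

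### 5.2 Lower bound with grow and prune moves

The restricted sampler admits a bound that is informative for small $m'$ as well.

**Theorem 5.2** (Lower bound without change and swap). *Suppose $\pi_c=\pi_s=0$ and $m\ge2$. Put $r=m'-2-\lceil\log_2m\rceil$. Let $t\ge1$ be an integer such that either*

1. *$t\le(m'-1)/m$, or*
2. *$r\ge1$ and $t\le r/4-\sqrt{r\ln m}$.*

*Then, with $\Gamma=q_{\min}^t-1$ and $\kappa=(q_{\max}-1)\Gamma-1$,*
$$E\{\tau_{\operatorname{OPT}(\kappa)}\}=\Omega_{\mathbb P}\big(n^{\Gamma/2}\big).$$

For $2\le m<m'$, the choice $t=1$ already strengthens the second part of Theorem 5.1 of Tan et al. For $m=m'=200$ we may take $t=15$, which gives an exponent above $16{,}000$ in place of $1/2$.

## 6 Hitting time lower bounds via barrier heights

Tan et al. find a bad TSE behind a barrier, and then construct a route to it that is specific to that TSE and uses independence. We keep their barrier argument, but show that a route always exists. The relation between barrier heights and hitting times is also classical in simulated annealing (Holley and Stroock, 1988).

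**Proposition 6.1** (Reduction to a barrier height). *Let $m\ge2$ and $\Gamma\ge1$. Let $\mathfrak E^\circ\notin\operatorname{OPT}(\kappa)$ be unbiased and split only at knots. Suppose every path of allowed moves from $\mathfrak E^\circ$ to $\operatorname{OPT}(\kappa)$ contains a TSE that is biased or has df at least $\operatorname{df}(\mathfrak E^\circ)+\Gamma$. Then $E\{\tau_{\operatorname{OPT}(\kappa)}\}=\Omega_{\mathbb P}(n^{\Gamma/2})$.*

The route first grows a single tree until it fits $f^*$ exactly. After that, splits at knots cost nothing in the other trees. Appendix A gives the proof. We next outline our choices of $\mathfrak E^\circ$, which are analyzed in Appendices B and C.

### 6.1 All four moves

Let $F$ be a sum of some components of $f^*$, and let $H_1,\dots,H_{m-1}$ be parity indicators of nearly disjoint blocks of other features. The telescoping identity
$$F=H_1F+(H_2-H_1)F+\dots+(1-H_{m-1})F$$
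spreads $F$ over all $m$ trees, and there is room for exponentially many such blocks. We superimpose four of these identities.

If each tree is altered in only a few places, the decomposition is still essentially forced, and every altered place in a given tree costs a degree of freedom. A single move that keeps the TSE unbiased cannot alter many places, even at the root. Together these two facts give the barrier.

### 6.2 Grow and prune moves

Here each tree first splits on its own set of features. Removing a bottom split from one tree requires the others to cut the same edges. Their leaves are oriented differently, so at least $q_{\min}^t$ of them are needed.

## 7 Upper bounds and the necessary number of trees

**Theorem 7.1** (Upper bounds). *The following hold from any initial TSE.*

1. *If $m\ge2$, then $E\{\tau_{\operatorname{OPT}(0)}\}=O_{\mathbb P}(n^{(B^d-1)/2})$.*
2. *If $m\ge B^d$, then $E\{\tau_{\operatorname{OPT}(0)}\}=O_{\mathbb P}(n^{(K-1)/2})$. If in addition the $K$ jumps are linearly independent over $\mathbb Q$, then $E\{\tau_{\operatorname{OPT}(0)}\}=O_{\mathbb P}(1)$.*

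Almost every vector of jumps satisfies the last condition. Thus, for fixed $B$ and $m'=d$, neither the exponent nor the range of $m$ in Theorem 5.1 can grow faster than exponentially in $m'$.

**Theorem 7.2** (Limits of overparameterization). *Suppose $\pi_c=\pi_s=0$. Then $E\{\tau_{\operatorname{OPT}(0)}\}=\Omega_{\mathbb P}(n^{1/2})$ in each of the following cases.*

1. *$B=2$, $m'=d$ exceeds an absolute constant, and $2\le m\le2^d/d^3$.*
2. *$m'\ge4$, the components $f_1$ and $f_2$ each have one knot, their jumps are equal, and $m\ge2$ is arbitrary.*

For generic additive functions of $d$ binary features, the number of trees this sampler needs for a bounded hitting time therefore lies between $2^d/d^3$ and $2^d$. For $f^*(x)=x_1+x_2+x_3+x_4$ on binary features, no number suffices.

**Remark 7.3.** Bounded mixing time and posterior concentration together imply bounded hitting time. Case 2 is therefore a counterexample to Theorem 7.1 of Tan et al. as stated. Step 3(iii) of their proof uses that the span of an unbiased TSE contains every knot stump. This is true for rationally independent jumps (Appendix D) but false in general (Appendix E).

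## 8 Theoretical limitations and future work

- *Constants.* Theorem 5.1 is informative only when $m'$ is in the thousands. For small $m'$ and the full move set, we do not improve the exponent $1/2$.
- *Asymptotics.* We track only the dependence on $n$. The probability of entering our bad TSEs does not vanish with $n$, but it may be extremely small in the other parameters.
- *The sampler.* Like Tan et al., we analyze the marginalized chain with discrete features and fixed $\sigma^2$. Our bad TSEs are unbiased, so the results concern posterior exploration rather than consistency of predictions.
- *Sharper thresholds.* We do not know the best base of the exponential in Theorem 5.1, nor whether Theorem 7.2 holds with change and swap moves.

## Appendix A: Proof of Proposition 6.1

### A.1 Reaching the bad TSE

Write $\mathfrak E^\circ=(\mathfrak T_1^\circ,\dots,\mathfrak T_m^\circ)$. Call a tree *full* if its leaves are the $N$ cells obtained by fixing all levels. We build a path from the trivial TSE in three phases.

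1. Grow tree 1 by splits at knots. If a leaf contains more than one cell, $f^*$ is non-constant on it. Since $f^*\in V^*$, some knot stump has nonzero covariance with $f^*$ under $\nu$ conditioned on that leaf. Splitting there strictly lowers the bias. Continue until tree 1 is full.
2. Grow tree 2 into a full tree extending $\mathfrak T_2^\circ$. Prune tree 1 to its root. Then grow each tree $k\ne2$ into $\mathfrak T_k^\circ$. The span does not change during this phase.
3. Prune tree 2 to $\mathfrak T_2^\circ$. The span can only shrink, and it always contains $\mathcal F(\mathfrak E^\circ)$.

Each step either strictly lowers the bias, or joins two unbiased TSEs without raising df. By Proposition 4.1, each has transition probability $\Omega_{\mathbb P}(1)$. Every TSE on the path is biased or has df at least $\operatorname{df}(\mathfrak E^\circ)$, so it lies outside $\operatorname{OPT}(\kappa)$. The path does not depend on $n$. Hence the chain hits $\mathfrak E^\circ$ before $\operatorname{OPT}(\kappa)$ with probability $\Omega_{\mathbb P}(1)$.

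### A.2 Conclusion

Let $\mathcal B$ be the set of TSEs that are biased or have df at least $\operatorname{df}(\mathfrak E^\circ)+\Gamma$. By Proposition 4.1,
$$\varepsilon_n:=p_n(\mathcal B)/p_n(\mathfrak E^\circ)=O_{\mathbb P}(n^{-\Gamma/2}).$$
Since $p_n$ is stationary, the chain started at $\mathfrak E^\circ$ is in $\mathcal B$ at any given time with probability at most $\varepsilon_n$. With probability at least $1/2$, it therefore needs at least $1/(2\varepsilon_n)$ steps to hit $\mathcal B$. It cannot hit $\operatorname{OPT}(\kappa)$ earlier. The strong Markov property finishes the proof. ∎

## Appendix B: Proof of Theorem 5.1

### B.1 Set-up

Write $q=q_{\min}$ and $D=2q_{\max}^2\Gamma$. Then $D<q^{t-1}$, and $\Gamma\ge1$ forces $t\ge4$.

*Blocks.* We use a set design in the sense of Nisan and Wigderson (1994). Among the $\lfloor m'/2\rfloor$ relevant features with the smallest $q_i$, reserve the following disjoint sets, which use $299t$ features in total:

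- two blocks $S_0,S_m$ of size $4t$, whose features we call *private*;
- three pools, each made of $4t$ groups of 22 features;
- three sets $Z_{01},Z_{10},Z_{11}$ of size $9t$.

For $0<k<m$, the block $S_k$ takes one feature from each group of pool $k\bmod3$. A uniformly random choice shares at least $t$ features with a given earlier block with probability at most
$$\binom{4t}t22^{-t}\le(4e/22)^t<2^{-t}.$$
As $m\le2^t$, the blocks can be chosen in turn so that any two share fewer than $t$ features.

Put $A_k=S_{k-1}\cup S_k$ for $1\le k\le m$. Any three consecutive blocks are disjoint, and
$$|S_k\cap A_l|\le t\quad\text{unless }l\in\{k,k+1\}.\tag{1}$$
In particular, $|A_l\setminus A_k|\ge4t$ for $l\ne k$.

*Targets.* Let $Z_{00}$ consist of the relevant features that lie in no block and in none of $Z_{01},Z_{10},Z_{11}$. Let $Z$ be the union of these four sets. For each *target* $a=(a_0,a_1)\in\{0,1\}^2$, put $F_a=\sum_{i\in Z_a}f_i$.

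For $0<k<m$, let $H_k^a$ indicate that the sum of the levels of the features in $S_k$ has parity $a_{k\bmod2}$. Set $H_0^a=0$, $H_m^a=1$ and
$$\phi_k^a=H_k^a-H_{k-1}^a,\qquad\text{so that}\qquad\sum_{k=1}^m\phi_k^a=1.$$

The *sites* of tree $k$ are the $A_k$-cells. Two sites are *adjacent* if they differ by one level in one feature. Target $a$ is *active* at a site if $\phi_k^a\ne0$ there. The definitions give the following.

- **(P1)** Each site has exactly two active targets. Their values of $\phi_k^a$ are $1,-1$ if $1<k<m$, and $1,1$ if $k\in\{1,m\}$.
- **(P2)** Sites adjacent in a non-private feature have complementary pairs of active targets. The functions $\phi_k^a$ do not depend on private features.

*The bad TSE.* The tree $\mathfrak T_k^\circ$ first divides $\mathcal X$ into its sites. It then divides each site into $(Z_a\cup Z_b)$-cells, where $a,b$ are the active targets there. We call the resulting boxes the *original leaves*.

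We have $\phi_k^aF_a\in\mathcal F(\mathfrak T_k^\circ)$, and every relevant feature outside $Z$ lies in some $A_k$. So $\mathfrak E^\circ$ is unbiased.

Let $M=\prod_{i\in Z_{00}}q_i$. By our choice of features, $M\ge\sqrt N$. Target $00$ is active on at least $2^{4t}$ sites of tree 1, so $\operatorname{df}(\mathfrak E^\circ)\ge2^{4t}M$. On the other hand, one tree for $Z_{00}$ and one for all other features give $\dim_m(f^*)\le M+N/M\le2M$. Hence
$$\operatorname{df}(\mathfrak E^\circ)>\dim_m(f^*)+\sqrt N.\tag{2}$$

In an arbitrary TSE, a site of tree $k$ is *clean* if all its original leaves are leaves of $\mathfrak T_k$. Otherwise it is *dirty*.

### B.2 Functions of low order

A function on a product set has *order at most $s$* if it is a sum of functions that each depend on at most $s$ coordinates. The first part of the next lemma is a known analogue of the Schwartz–Zippel lemma; see Amireddy et al. (2023). We include the proof.

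**Lemma B.1.**

1. *A nonzero function of order at most $s$ on a product of $h\ge s$ sets, each of size at least $q$, is nonzero at $q^{h-s}$ or more points.*
2. *Let $\psi$ have order at most $t$ on $\prod_{i\in S}\{1,\dots,q_i\}$, where $|S|\ge4t-2$ and each $q_i\ge q$. Divide the points into two classes by the parity of their coordinate sum. If $\psi$ vanishes at all but at most $D$ points of one class, then $\psi=0$.*

*Proof.* For the first part, use induction on $h$. The cases $s=0$ and $s=h$ are clear. If two slices along the last coordinate differ, their difference has order at most $s-1$ in $h-1$ coordinates, and the claim follows. Otherwise there are at least $q$ equal slices, each with at least $q^{h-1-s}$ nonzero values.

For the second part, suppose $\psi(v)\ne0$ at a point $v$ of the given class. Choose $2t-1$ disjoint pairs of coordinates. Let each pair range over the values whose sum has the same parity as at $v$, and keep the other coordinates fixed. Each pair has at least $\lfloor q^2/2\rfloor\ge q$ such values. This product set lies in the class, so the first part gives at least $q^{t-1}>D$ nonzero values there, a contradiction.

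So $\psi$ vanishes on the class, and $\psi=\pm\chi\psi$, where $\chi$ is the parity sign. Restrict to any cube with two consecutive values in each coordinate. There the Fourier expansion of $\psi$ has degree at most $t$, while that of $\chi\psi$ has only terms of degree at least $|S|-t>t$. Hence $\psi=0$. ∎

### B.3 Rigidity of the decomposition

A *frame* is a product set $G\subset\mathcal X$ that retains exactly one value from each level of each feature. As an exception, up to two features outside $Z$ may be *frozen* at a single value. Write points of $G$ as $(u,z)$, where $z$ collects the features in $Z$. A site of tree $k$ that meets $G$ corresponds to one value of $u_{A_k}$.

Given a value $w$ of $u$, called the *anchor*, define *arm $k$* as
$$\{(u,z)\in G:u_i=w_i\text{ for all }i\notin A_k\cup Z\}.$$
A *configuration* consists of a TSE, a frame, an anchor, and at most $D$ *excluded* sites for each tree, such that:

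- **(C1)** on the intersection of $G$ with a non-excluded site of tree $k$, every function in $\mathcal F(\mathfrak T_k)$ depends only on $z$;
- **(C2)** for $l\ne k$, arm $k$ meets no excluded site of tree $l$.

Tree $k$ is *regular* if its non-excluded sites are clean. A regular tree satisfies (C1).

An anchor satisfying (C2) always exists, provided at most two features in total are frozen or have prescribed anchor values. To see this, choose the other anchor values uniformly. Arm $k$ meets a given site of tree $l$ with probability at most $q^{2-4t}$, and $m^2Dq^{2-4t}<q^{1-t}<1$.

**Lemma B.2** (Rigidity). *In a configuration, let $g_k\in\mathcal F(\mathfrak T_k)$ satisfy $\sum_kg_k=\theta f^*$, where $\theta\in\{0,1\}$.*

1. *Suppose all trees other than $j$ are regular. If $x,x'$ lie on arm $j$, differ only in $Z_a$, and $\phi_j^a(x)=1$, then $g_j(x)-g_j(x')=\theta\big(f^*(x)-f^*(x')\big)$.*
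2. *Suppose all trees are regular. Then there are functions $\gamma_k(u_{A_k})$ with $\sum_k\gamma_k=\theta\sum_{i\notin Z}f_i$ on $G$ and*
$$g_k=\gamma_k+\theta\sum_a\phi_k^aF_a\quad\text{on arm }k.$$

*Proof.* *Step 1: Passing from arms to the frame.* Let $\bar g_k(u,z)$ be the value of $g_k$ at the point of arm $k$ that agrees with $(u,z)$ on $A_k\cup Z$. By (C1) and (C2), $\bar g_k=g_k$ on every arm. So $\sum_k\bar g_k-\theta f^*$ vanishes on every arm.

For fixed $z$, expand this function in the basis $\prod_{i\in J}\mathbf 1\{u_i=v_i\}$, with $v_i\ne w_i$. Only sets $J$ contained in some $A_k$ occur. A nonzero term with minimal $J$ would give a nonzero value on an arm. Hence $\sum_k\bar g_k=\theta f^*$ on all of $G$.

Fix a target $a$ and drop it from the superscripts. Fix $z,z'$ that differ only in $Z_a$, and put
$$\psi_k(u)=\bar g_k(u,z)-\bar g_k(u,z'),\qquad\beta=\theta\big(F_a(z)-F_a(z')\big).$$
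Then $\psi_k$ depends only on $u_{A_k}$, and
$$\psi_1+\dots+\psi_m=\beta.\tag{3}$$
If tree $k$ is regular, $\psi_k$ vanishes at all but at most $D$ of the sites where $\phi_k=0$. Note also that, on $G$, each parity class of each block has more than $D$ points.

*Step 2: If $1<k<m$ and tree $k$ is regular, then $\psi_k=\alpha_k\phi_k$ for a constant $\alpha_k$.* Fix all features outside $A_k$ in (3). Then $\psi_{k-1}$ depends only on $S_{k-1}$, and $\psi_{k+1}$ only on $S_k$. By (1), each $\psi_l$ with $|l-k|\ge2$ depends on at most $t$ features of each of these blocks.

Let $v,v'$ be values of $u_{S_{k-1}}$ with the same parity. By (3), the function $\psi_k(v,\cdot)-\psi_k(v',\cdot)$ has order at most $t$ on $S_k$. It vanishes at all but at most $D$ points of a parity class, so it is zero by Lemma B.1. The same argument applies with the blocks exchanged.

Thus $\psi_k$ is a function of $(H_{k-1},H_k)$, and it vanishes where $H_{k-1}=H_k$. We can therefore write
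$$\psi_k=\alpha H_k+\alpha'H_{k-1}-(\alpha+\alpha')H_{k-1}H_k.$$
Take the mixed difference of (3) between consecutive levels in all unfrozen features of $A_k$. It annihilates every term except $H_{k-1}H_k$. So $\alpha+\alpha'=0$, as claimed.

*Step 3: If $k<m$ and trees $1,\dots,k$ are regular, then $\Psi_k=\psi_1+\dots+\psi_k$ depends only on $S_k$ and vanishes where $H_k=0$.* For $k=1$, no other term of (3) depends on $S_0$, so neither does $\psi_1$. Each value of $u_{S_1}$ belongs to more than $D$ sites, so regularity gives the vanishing.

For $k>1$, Step 2 and (3) give
$$\Psi_{k-1}-\alpha_kH_{k-1}=\beta-\alpha_kH_k-\sum_{l>k}\psi_l.$$
By induction, the left side is a function of $u_{S_{k-1}}$ that vanishes on a parity class. By (1), the right side has order at most $t$ in $S_{k-1}$ when the other features are fixed. Lemma B.1 shows that both sides are zero, so $\Psi_k=\alpha_kH_k$.

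The same argument runs from the other end, with $1-H_k$ in place of $H_k$. It shows that if $k>0$ and trees $k+1,\dots,m$ are regular, then $\psi_{k+1}+\dots+\psi_m$ vanishes where $H_k=1$.

*Step 4: Conclusion.* Where $\phi_j=1$, we have $H_{j-1}=0$ and $H_j=1$. Step 3 and (3) then give $\psi_j=\beta$, which is the first part. If all trees are regular, they give $\Psi_k=\beta H_k$, and so $\psi_k=\beta\phi_k$, for every $k$. As $a,z,z'$ were arbitrary, $\bar g_k-\theta\sum_a\phi_k^aF_a$ does not depend on $z$. Taking this function as $\gamma_k$ gives the second part. ∎

### B.4 Degrees of freedom lower bound

**Lemma B.3** (Cost of dirty sites). *Let $\mathfrak E$ be unbiased, with at most $D$ dirty sites in each tree. Then for every $j$,*
$$\#\{\text{dirty sites of tree }j\}\ \le\ |\mathfrak T_j|-|\mathfrak T_j^\circ|\ \le\ \operatorname{df}(\mathfrak E)-\operatorname{df}(\mathfrak E^\circ).$$

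*Proof.* Write $f^*=\sum_kg_k$ with $g_k\in\mathcal F(\mathfrak T_k)$. We use configurations with no frozen features, in which exactly the dirty sites are excluded. All trees are then regular.

*Step 1: Finding a leaf for each original leaf.* Fix such a configuration and an original leaf $\mathcal L$ of tree $k$, in a site $\omega$. We claim that some point $x\in\mathcal L$ on arm $k$ lies in a leaf $\mathcal C$ of $\mathfrak T_k$ with $\mathcal C\cap G\subset\mathcal L$. The claim remains true if we prescribe the value of $x$ in one feature of an inactive target.

The points of $\mathcal L$ on arm $k$ differ only in the inactive targets. By Lemma B.2, $g_k$ has a single value $c$ on them. A *neighbor* of such a point is the point of $G$ obtained by moving one feature constrained by $\mathcal L$ to an adjacent level.

If that feature is private or belongs to an active target, Lemma B.2 shows that $g_k$ changes by plus or minus a jump, so the value differs from $c$. There are at most $16t$ other neighbors. By (P1) and (P2), their values have the form $\gamma_k(\omega')\pm R(z)$, where $\omega'$ is a site adjacent to $\omega$ and $R$ is a fixed signed sum of the two inactive $F_a$.

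The function $R$ is a sum of non-constant functions of at least $18t$ distinct features. It takes at least $18t$ values, even with one feature prescribed. Each neighbor forbids one value of $R$, so we can choose $x$ with $g_k\ne c$ at all its neighbors. The leaf $\mathcal C$ of $x$ is then a box containing no neighbor of $x$, which proves the claim.

In particular, at least $|\mathfrak T_k^\circ|$ leaves of $\mathfrak T_k$ meet arm $k$.

*Step 2: The first inequality.* Given an original leaf $\mathcal L$ of tree $j$, choose the frame so that each level bordering $\mathcal L$ is represented by its value nearest to $\mathcal L$. Step 1 then gives a leaf $\mathcal C\subset\mathcal L$.

If $\mathcal C\ne\mathcal L$, some feature $i$ has a value $v$ in the range of $\mathcal L$ but not of $\mathcal C$. Repeat the argument with a frame that also retains $v$, and require $x_i=v$. When $i\notin A_j\cup Z$, this is done by prescribing $w_i=v$. We obtain a second leaf inside $\mathcal L$. Each dirty site contains such an $\mathcal L$, so the first inequality follows.

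*Step 3: The second inequality.* Fix one configuration. Put $U_j=\mathcal F(\mathfrak T_j)$. For $k\ne j$, let $U_k$ be the span of the indicators of those leaves of $\mathfrak T_k$ that meet arm $k$. Let $\mathcal K$ and $\mathcal K^\circ$ be the kernels of the summation maps on $\prod_kU_k$ and $\prod_k\mathcal F(\mathfrak T_k^\circ)$.

Lemma B.2 with $\theta=0$ maps each element of $\mathcal K$ linearly to a tuple $(\gamma_k)$ with sum zero. Viewed as functions that are constant on sites, these form an element of $\mathcal K^\circ$. If all $\gamma_k$ vanish, the $k$-th entry of the original element vanishes on arm $k$. It is then zero for $k\ne j$, and hence also for $k=j$. So $\dim\mathcal K\le\dim\mathcal K^\circ$, and
$$\operatorname{df}(\mathfrak E)\ge\sum_k\dim U_k-\dim\mathcal K\ge|\mathfrak T_j|+\sum_{k\ne j}|\mathfrak T_k^\circ|-\dim\mathcal K^\circ=\operatorname{df}(\mathfrak E^\circ)+|\mathfrak T_j|-|\mathfrak T_j^\circ|.\qquad∎$$

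### B.5 The effect of one move

**Lemma B.4.** *Suppose each tree of $\mathfrak E$ has at most $\Gamma$ dirty sites. Let $\mathfrak E'$ be unbiased and obtained from $\mathfrak E$ by one move on tree $j$. Then the new tree $\mathfrak T_j'$ has at most $D$ dirty sites.*

*Proof.* A grow or prune move destroys at most two leaves, so it leaves at most $\Gamma+2\le D$ dirty sites. Now consider a change or swap move, and let $\mathfrak t$ be the highest node whose rule is replaced.

*Case 1: $1<j<m$, and a replaced rule is on a feature of some $Z_a$.* Let $\mathfrak t'$ be a node carrying that rule before the move. It is $\mathfrak t$ or a child of $\mathfrak t$. Every leaf under $\mathfrak t'$ is constrained in that feature. So every site that meets $\mathfrak t'$ and has $a$ inactive is dirty.

The sites meeting $\mathfrak t'$ form a grid on which, by (P2), $a$ is active in a checkerboard pattern. There are therefore at most $2\Gamma+1$ of them, and $\mathfrak t$ meets at most $q_{\max}(2\Gamma+1)$ sites. No other site is affected, and $\Gamma+q_{\max}(2\Gamma+1)\le D$.

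*Case 2: All other change and swap moves.* Let $I$ be the set of at most two features in the rules involved. The leaves of $\mathfrak T_j$ and $\mathfrak T_j'$ correspond bijectively, and corresponding leaves have the same range in each feature outside $I$.

Call a site *suspect* if its levels outside $I$ agree with those of a dirty site of $\mathfrak T_j$. There are at most $q_{\max}^2\Gamma\le D$ suspect sites. We show that all other sites are clean after the move.

Let $\mathcal R$ be the union of the non-suspect sites. Membership in $\mathcal R$ does not depend on the features in $I$. Before the move, $\mathcal R$ is partitioned by original leaves. After the move, it is therefore partitioned by equally many leaves of $\mathfrak T_j'$. It suffices to show that each such leaf $\mathcal C$ lies inside an original leaf.

Let $\mathcal L$ be the original leaf corresponding to $\mathcal C$. Then $\mathcal C$ is unconstrained outside $A_j\cup Z\cup I$. Given $x\in\mathcal C$, take a frame through $x$ with $I\setminus Z$ frozen. Exclude the suspect sites of tree $j$ and the dirty sites of the other trees. With a suitable anchor, this is a configuration for $\mathfrak E'$ in which all trees other than $j$ are regular. Replacing the coordinates of $x$ outside $A_j\cup Z\cup I$ by those of the anchor moves $x$ onto arm $j$ without leaving $\mathcal C$. This has two consequences.

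- **(a)** If $\mathcal C$ meets a site where $\phi_j^a=1$, then $\mathcal C$ lies within one level of each feature of $Z_a$. Otherwise $\mathcal C$ contains, in that site, an edge across a knot of such a feature. Choose the frame to contain both endpoints and move them onto arm $j$. By Lemma B.2, tree $j$ must cut this edge, a contradiction.
- **(b)** $\mathcal C$ lies within one level of each private feature in $A_j$. Otherwise it contains an edge across a knot of that feature. Move the edge so that one endpoint is on arm $j$. That endpoint lies in a clean site of every other tree, and their original leaves do not constrain this feature. So no tree cuts the edge, contradicting unbiasedness.

Let $\omega$ be any site that meets $\mathcal C$. By (P1), some target $a$ has $\phi_j^a=1$ on $\omega$. By (a), $\mathcal C$ is constrained in the features of $Z_a\setminus I$, and hence so is $\mathcal L$. So $a$ is active at the site of $\mathcal L$. By (P2), only two complementary active pairs occur in a tree, so $\omega$ has the same active pair as that site. Together with (P2) and (b), this shows that $\mathcal C$ lies in a single site.

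It remains to check the features of the active targets. If $j\in\{1,m\}$, then (P1) and (a) show that $\mathcal C$ lies within one level of each. If $1<j<m$, no rule on a target feature was replaced, so the ranges of $\mathcal C$ in these features are contained in those of $\mathcal L$. In both cases $\mathcal C$ lies inside an original leaf. ∎

### B.6 Conclusion

Consider a path from $\mathfrak E^\circ$ through unbiased TSEs with df less than $\operatorname{df}(\mathfrak E^\circ)+\Gamma$. Initially no site is dirty. If some TSE on the path has at most $\Gamma$ dirty sites per tree, the next has at most $D$ by Lemma B.4, and hence fewer than $\Gamma$ by Lemma B.3.

By induction, Lemma B.3 applies along the whole path, and it gives $\operatorname{df}\ge\operatorname{df}(\mathfrak E^\circ)$ throughout. By (2), the path never meets $\operatorname{OPT}(\sqrt N)$. Proposition 6.1 completes the proof. ∎

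## Appendix C: Proof of Theorem 5.2

### C.1 Set-up

Write $q=q_{\min}$, and set aside a feature $i_0$ with $q_{i_0}=q_{\max}$. We first construct a TSE $\mathfrak E^-$ on the other relevant features, together with sets $S_1,\dots,S_m$ such that $|S_k\setminus S_j|\ge t$ for $j\ne k$.

Under condition 1, partition these features into sets $S_k$ of size at least $t$. Tree $k$ has the $S_k$-cells as its leaves.

Under condition 2, reserve one *target* feature and $\lceil\log_2m\rceil$ *address* features. Draw the $S_k$ independently and uniformly among the subsets of the remaining $r$ features. By Hoeffding's inequality, $|S_k\setminus S_j|\le r/4-\sqrt{r\ln m}$ has probability at most $m^{-2}$. So a suitable choice exists. Those of the $r$ features that lie in no $S_k$ become address features too. Distribute the address cells among the trees so that each tree owns at least one.

Tree $k$ first divides $\mathcal X$ into $S_k$-cells. Below each, it follows a fixed tree of address cells, keeping only the splits needed to reach the cells it owns. It then divides those cells at all knots of the target.

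In both cases $f^*-f_{i_0}\in\mathcal F(\mathfrak E^-)$. Let each tree of $\mathfrak E^\circ$ split at all knots of $i_0$ and then copy the corresponding tree of $\mathfrak E^-$ under every level. Then $\mathfrak E^\circ$ is unbiased and $\operatorname{df}(\mathfrak E^\circ)=q_{\max}\operatorname{df}(\mathfrak E^-)$.

Let $b$ be the number of leaves of the first tree of $\mathfrak E^-$. That tree does not use $S_2\setminus S_1$, so $\operatorname{df}(\mathfrak E^-)\ge b+q^t-1$. Adding the splits on $i_0$ to the first tree alone gives an unbiased TSE with df at most $\operatorname{df}(\mathfrak E^-)+(q_{\max}-1)b$. Hence
$$\operatorname{df}(\mathfrak E^\circ)-\dim_m(f^*)\ge(q_{\max}-1)(q^t-1)>\kappa.$$

### C.2 Degrees of freedom lower bound

Say that a TSE *extends* $\mathfrak E^\circ$ if it can be obtained from it by grow moves. No extension lies in $\operatorname{OPT}(\kappa)$. So an unbiased path to $\operatorname{OPT}(\kappa)$ has a first step that leaves the extensions, from some TSE $\mathfrak E$. This step prunes a node of some $\mathfrak T_j^\circ$ whose children are both leaves of $\mathfrak T_j^\circ$.

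Let $\mathcal H$ be the set of edges cut at that node, and let $\rho$ map a function to its increments across these edges. By construction, no other tree of $\mathfrak E^\circ$ cuts an edge of $\mathcal H$. Thus $\rho(\mathcal F(\mathfrak E^\circ))$ has dimension one.

Since the TSE after the step is unbiased, the trees $k\ne j$ of $\mathfrak E$ cut every edge of $\mathcal H$. For a leaf $\mathcal C$ of such a tree, $\rho(\mathbf 1_{\mathcal C})$ is plus or minus the indicator of a set $\mathcal H_{\mathcal C}$, and these sets cover $\mathcal H$.

Give $\mathcal H$ a product probability measure under which every unconstrained feature has a uniformly distributed level. The features of $S_k\setminus S_j$ are unconstrained in $\mathcal H$ and have fixed levels in $\mathcal C$. So $\mathcal H_{\mathcal C}$ has measure at most $q^{-t}$.

A minimal subcover therefore has at least $q^t$ members. Their indicators are linearly independent, since each member contains an edge that lies in no other. As $\mathcal F(\mathfrak E)\supset\mathcal F(\mathfrak E^\circ)$,
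$$\operatorname{df}(\mathfrak E)-\operatorname{df}(\mathfrak E^\circ)\ge\dim\rho(\mathcal F(\mathfrak E))-1\ge q^t-1.$$
Proposition 6.1 completes the proof. ∎

## Appendix D: Proof of Theorem 7.1

View the chain as an electrical network whose conductances are the stationary transition flows. The expected number of visits to $\mathfrak E$ before hitting $\operatorname{OPT}(0)$ is largest when the chain starts at $\mathfrak E$. It then equals $p_n(\mathfrak E)$ times the effective resistance from $\mathfrak E$ to $\operatorname{OPT}(0)$, which is at most the resistance of any one path (Levin et al., 2009, Chapter 9). A grow or prune edge has conductance at least a constant times the smaller posterior probability of its endpoints.

By Proposition 4.1, we thus get the bound $O_{\mathbb P}(n^{h/2})$ once every $\mathfrak E$ has a path of grow and prune moves to $\operatorname{OPT}(0)$ with the following property:

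> Each TSE on the path has strictly smaller bias than $\mathfrak E$, or has the same projection of $f^*$ and df at most $\operatorname{df}(\mathfrak E)+h$.

*Part 1.* Grow tree 1 until its leaves are single points. The spans increase, so the bias falls unless the projection is unchanged. Prune the other trees to their roots. Then build an optimal TSE as in phases 2 and 3 of Appendix A, with single points in place of cells. This path works with $h=B^d-1$.

*Part 2.* We use spare trees, as in the proof of Theorem 7.1 of Tan et al. At most $B^d-1<m$ trees are needed to span $\mathcal F(\mathfrak E)$ modulo constants. So some tree can be pruned to its root without changing the span.

If $\mathfrak E$ is biased, its residual $f^*-\Pi_{\mathfrak E}f^*$ is not orthogonal to some knot stump. Grow that stump in the spare tree, which lowers the bias, and continue as in Part 1. This works with $h=0$.

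If $\mathfrak E$ is unbiased, we build one tree for each $f_i$ in turn. Before step $i$, the finished trees and the constants span at least $i$ dimensions. So at most $B^d-i$ of the other $m-i+1$ trees are needed for the current span. Prune an unneeded one, and split it at all knots of $f_i$. After step $m'$, prune all the other trees.

This path is unbiased, ends in $\operatorname{OPT}(0)$, and has all its spans inside $\mathcal F(\mathfrak E)+V^*$. Both summands contain $1$ and $f^*$, so $h=K-1$ works.

Finally, suppose the jumps are rationally independent. For the standard inner product, the orthogonal complement of $\mathcal F(\mathfrak E)$ has a rational basis. Each basis vector $v$ is orthogonal to $1$ and $f^*$, so
$$\sum_{\text{knots }(i,\xi)}\big(f_i(\xi+1)-f_i(\xi)\big)\,\big\langle v,\mathbf 1\{x_i>\xi\}\big\rangle=0.$$
These inner products are rational, so they all vanish. Hence $V^*\subset\mathcal F(\mathfrak E)$, and $h=0$ works. ∎

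## Appendix E: Proof of Theorem 7.2

Theorem 5.2 with $t=1$ covers $2\le m<m'$. We therefore assume $m\ge m'$, so that Lemma 4.2 applies, and we use Proposition 6.1 with $\kappa=0$ and $\Gamma=1$.

### E.1 Binary features

*Set-up.* Relabel the feature values as $0,1$. Let $s$ be the least integer with $\binom s{\lfloor s/2\rfloor}\ge d^2$. Use $s$ *tag* features, one *target* feature, and $r=d-s-1$ *address* features. Since $2^s=O(d^2\sqrt{\log d})$, we have $m\le2^r$ for large $d$.

Identify an address with its set of ones $a\subset\{1,\dots,r\}$. Following Graham and Sloane (1980), define its *class* as $\big(|a|,\ \sum_{i\in a}i\bmod r\big)$. There are fewer than $d^2$ classes. Assign them distinct sets of $\lfloor s/2\rfloor$ tags, keeping one further such set spare.

Each of the first $m-1$ trees owns its own address $a$ and uses the tags of the class of $a$. It first splits completely on these tags. Under each tag cell, it follows one path to $a$, reading the ones of $a$ before its zeros, and there splits on the target.

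The last tree owns all other addresses. Its tag set is the spare set together with all tags the other trees do not use. Below its tags, it is built as in Appendix C.

The resulting $\mathfrak E^\circ$ is unbiased, and it is not optimal by Lemma 4.2. None of its tag sets properly contains another.

*Barrier.* Suppose an unbiased path reaches $\operatorname{OPT}(0)$ without exceeding $\operatorname{df}(\mathfrak E^\circ)$. While it extends $\mathfrak E^\circ$, its span is $V^\circ=\mathcal F(\mathfrak E^\circ)$. Just before it first leaves the extensions, some tree splits a node $\mathcal C$ on the target, where $\mathcal C$ meets an address $a$ owned by another tree. Let $S$ be the tag set of the splitting tree.

At a fixed address, the target increment of a function in $V^\circ$ depends only on the tags of that address's owner. The split at $\mathcal C$ has an increment that depends on all of $S$. So every address meeting $\mathcal C$ has an owner with tag set $S$. The splitting tree therefore owns an address $b\ne a$ in the class of $a$. All addresses meeting $\mathcal C$ have the same size, so $\mathcal C$ meets only $a$.

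Follow the nodes from the leaf of $\mathfrak E^\circ$ containing $\mathcal C$ in this tree down to $\mathcal C$. Each forces a set $J\subset a$ of address features to be one, and a set $J'$ disjoint from $a$ to be zero. Since $b\not\subset a$, the first node has $|J|<|a|$ and $J'\ne\emptyset$. So some node has $J=a\setminus\{i\}$ and some $j\in J'$. The multilinear expansion of its indicator, which lies in $V^\circ$, contains a monomial with all tags of $S$ and with address part $(a\setminus\{i\})\cup\{j\}$.

In $V^\circ$, a monomial with all tags of $S$ can only come from a tree that owns an address $c$ in the class of $a$. Each leaf of that tree either constrains only address features in $c$, or forces all of $c$ to be one. So the only address part of size $|a|$ that it contributes is $c$. It follows that $(a\setminus\{i\})\cup\{j\}$ is in the class of $a$. Then $i\equiv j\pmod r$, a contradiction. ∎

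### E.2 Equal jumps

For $i\le4$, let $h_i$ be a knot stump of feature $i$, and write $\bar h_i=1-h_i$. Tree 1 splits on $h_3$ at its root. Where $h_3=1$, it splits on $h_1$ and then splits the part $h_1=1$ on $h_2$. Where $h_3=0$, it does the same with $h_1$ and $h_2$ exchanged. Its span is that of
$$1,\quad h_3,\quad h_3h_1,\quad\bar h_3h_2,\quad h_3h_1h_2,\quad\bar h_3h_1h_2.$$
Tree 2 is built in the same way from $(h_4,\bar h_1,\bar h_2)$ in place of $(h_3,h_1,h_2)$. Tree 3 has the $\{3,\dots,m'\}$-cells as its leaves, and the other trees are trivial. Let $V$ be the span of this TSE. Since
$$h_1h_2-\bar h_1\bar h_2=h_1+h_2-1$$
and the two jumps are equal, $f^*\in V$.

We claim that $h_1\notin V$. Write a putative representation as a multilinear polynomial in $h_1,h_2$. The coefficient of $h_1h_2$ is a function of $h_3$ plus a function of $h_4$. It vanishes, so these functions are constants $c$ and $-c$. The coefficient of $h_2$ is then $c+c_1\bar h_3+c_2\bar h_4$, which forces $c=0$. The coefficient of $h_1$ is then $c_3h_3+c_4h_4$, which cannot be identically one.

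Let $\mathfrak E^\circ$ have the least df among unbiased TSEs with span inside $V$. It splits only at knots, because functions in $V$ jump nowhere else. Consider an unbiased path from $\mathfrak E^\circ$ that never exceeds $\operatorname{df}(\mathfrak E^\circ)$. A grow move cannot enlarge the span, and by minimality a prune move cannot shrink it. So the span never contains $h_1$, and by Lemma 4.2 the path never reaches $\operatorname{OPT}(0)$. ∎
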